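# A SHORT PROOF THAT CO-QUADRATIC NONNEGATIVE TENSORS ARE M-QUASICONVEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, He, Li, and Zhang proved that every co-quadratic nonnegative real symmetric tensor of even order is M-quasiconvex. We give a two-paragraph proof, valid for all even orders and all dimensions. The two inductions on the order in the original proof are replaced by one observation: over a finite set, a maximizing tuple remains maximizing when its second half is discarded and each remaining entry is written twice. By a separate argument, we show that the converse of the theorem fails for every even order at least six and every dimension at least two. This proves one of the two proper containments conjectured by those authors.

**Key words.** symmetric tensors, nonnegative forms, M-quasiconvexity, multilinear relaxation

**AMS subject classifications.** 15A69, 26D15, 90C26

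## 1. Introduction.

By a theorem of Banach [1], the largest absolute value of a symmetric multilinear form on Euclidean unit vectors can be reached with all arguments equal. In polynomial optimization one would like a similar conclusion for an arbitrary constraint set and with no absolute value, because a homogeneous objective can then be replaced by a multilinear one. Chen, He, Li, and Zhang [4] found a sufficient condition for this. Their main theorem [4, Theorem 4.3] says that if a real symmetric $2m$-linear form $F$ satisfies

$$
F(\boldsymbol y_1,\boldsymbol y_1,\boldsymbol y_2,\boldsymbol y_2,\ldots,\boldsymbol y_m,\boldsymbol y_m)\ge 0\quad\forall\,\boldsymbol y_1,\ldots,\boldsymbol y_m\in\mathbb R^n,\tag{1.1}
$$

then it also satisfies

$$
F(\boldsymbol x_1,\boldsymbol x_2,\ldots,\boldsymbol x_{2m})\le\max_{1\le i\le 2m}F(\boldsymbol x_i,\boldsymbol x_i,\ldots,\boldsymbol x_i)\quad\forall\,\boldsymbol x_1,\ldots,\boldsymbol x_{2m}\in\mathbb R^n.\tag{1.2}
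$$

For $m=1$ this is a familiar property of positive semidefinite matrices. The case $m=2$ also appears in the work of Nguyen, Gautier, and Hein on hypergraph matching [6, Lemma 3.3].

The only earlier proof for general $m$ that we know of is the one in [4]. It has three stages.

1. An inequality in two vectors is proved by strong induction on $m$, using contractions of $F$ of all lower even orders [4, Lemma 4.1].
2. A second induction, which sums that inequality over all pairs of vectors, gives (1.2) when the arguments occur in equal pairs [4, Theorem 4.2].
3. An expectation over dependent random signs bounds a general value of $F$ by an average of such paired values [4, (4.4)].

We show that the first two stages can be dropped. The averaging inequality of the third stage follows in one line from the identity for a difference of squares. When it is applied at a maximizer, it proves the whole theorem.

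The device of repeatedly doubling part of a maximizer is borrowed from the proof of the chessboard estimate in statistical mechanics; see Fröhlich, Israel, Lieb, and Simon [5] and the expositions [2, Theorem 5.8] and [7, Proposition 2.16]. There the doubling comes from a Cauchy–Schwarz inequality between the two halves of a tuple. No such inequality is assumed here, and the averaging inequality takes its place. Passing to sums and differences of the entries of a maximizer is also a standard step in work on Banach's theorem; see, e.g., [3, Lemma 2.1]. Our proof uses no result from any of these papers.

Section 2 fixes the notation, and section 3 contains the proof. The later sections are supplements on which the proof does not depend. In section 4 we show that (1.2) does not imply (1.1) when $m\ge3$ and $n\ge2$. Section 5 records the consequence of the main theorem for polynomial optimization. Section 6 shows by an example that the pairs in (1.1) cannot be replaced by quadruples.

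## 2. Preparations.

Let $m$ and $n$ be positive integers. We write $\mathbb S^{n^{2m}}$ for the space of real symmetric tensors of order $2m$ and dimension $n$, and $F$ for the multilinear form of a tensor $\mathcal F\in\mathbb S^{n^{2m}}$.

It is convenient to treat the standard basis vectors $\boldsymbol e_1,\ldots,\boldsymbol e_n$ as commuting indeterminates, so that vectors are linear polynomials and can be multiplied. Since $\mathcal F$ is symmetric, the rule $F(\boldsymbol e_{i_1}\cdots\boldsymbol e_{i_{2m}}):=\mathcal F_{i_1\ldots i_{2m}}$ defines a linear functional on the homogeneous polynomials of degree $2m$. By multilinearity,

$$
F(\boldsymbol x_1\boldsymbol x_2\cdots\boldsymbol x_{2m})=F(\boldsymbol x_1,\boldsymbol x_2,\ldots,\boldsymbol x_{2m}).
$$

Products inside $F$ may therefore be expanded by ordinary algebra. The following terminology comes from [4].

**DEFINITION 2.1.** *A tensor $\mathcal F\in\mathbb S^{n^{2m}}$ is nonnegative if $F(\boldsymbol x^{2m})\ge0$ for all $\boldsymbol x\in\mathbb R^n$. It is*

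1. *co-quadratic nonnegative if (1.1) holds;*
2. *M-quasiconvex if it is nonnegative and (1.2) holds;*
3. *co-quadratic M-quasiconvex if it is nonnegative and $F(\boldsymbol x_1^2\cdots\boldsymbol x_m^2)\le\max_{1\le i\le m}F(\boldsymbol x_i^{2m})$ for all $\boldsymbol x_1,\ldots,\boldsymbol x_m\in\mathbb R^n$.*

These three classes are denoted by $\mathbb S_{2+}^{n^{2m}}$, $\mathbb M^{n^{2m}}$, and $\mathbb M_2^{n^{2m}}$, respectively. Each of (1.1) and (1.2) implies nonnegativity: take all $\boldsymbol y_i$ equal in the first, or the tuple $(-\boldsymbol x,\boldsymbol x,\ldots,\boldsymbol x)$ in the second.

## 3. The relationships.

We now prove the main theorem of [4].

**THEOREM 3.1.** *If $\mathcal F\in\mathbb S^{n^{2m}}$ is co-quadratic nonnegative, then*

$$
F(\boldsymbol x_1\boldsymbol x_2\cdots\boldsymbol x_{2m})\le\max_{1\le i\le 2m}F(\boldsymbol x_i^{2m})\quad\forall\,\boldsymbol x_1,\ldots,\boldsymbol x_{2m}\in\mathbb R^n,
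$$

*and so $\mathcal F$ is M-quasiconvex.*

*Proof.* Let $\mu$ be the maximum of $F$ over the finitely many $2m$-tuples with entries in $\{\boldsymbol x_1,\ldots,\boldsymbol x_{2m}\}$, repetitions allowed. Take any maximizer $(\boldsymbol u_1,\ldots,\boldsymbol u_m,\boldsymbol v_1,\ldots,\boldsymbol v_m)$, and put $\boldsymbol p_i=(\boldsymbol u_i+\boldsymbol v_i)/2$ and $\boldsymbol q_i=(\boldsymbol u_i-\boldsymbol v_i)/2$. Since $\boldsymbol u_i\boldsymbol v_i=\boldsymbol p_i^2-\boldsymbol q_i^2$, we have

$$
\mu=F\Big(\prod_{i=1}^m(\boldsymbol p_i^2-\boldsymbol q_i^2)\Big)\le F\Big(\prod_{i=1}^m(\boldsymbol p_i^2+\boldsymbol q_i^2)\Big)=F\Big(\prod_{i=1}^m\frac{\boldsymbol u_i^2+\boldsymbol v_i^2}{2}\Big).\tag{3.1}
$$

The inequality holds because its two sides expand into the same terms $F(\boldsymbol y_1^2\cdots\boldsymbol y_m^2)\ge0$, where $\boldsymbol y_i$ is $\boldsymbol p_i$ or $\boldsymbol q_i$, with signs $\pm$ on the left and $+$ on the right. The last expression in (3.1) is the average of the $2^m$ numbers $F(\boldsymbol w_1^2\cdots\boldsymbol w_m^2)$, where $\boldsymbol w_i$ is $\boldsymbol u_i$ or $\boldsymbol v_i$. None of these exceeds $\mu$, so all of them equal $\mu$. In particular, $(\boldsymbol u_1,\boldsymbol u_1,\ldots,\boldsymbol u_m,\boldsymbol u_m)$ is a maximizer.

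Thus we may discard the second half of any maximizer and write each remaining entry twice. If the first $k$ entries equal $\boldsymbol u_1$ before this operation, then the first $\min\{2k,2m\}$ entries do so afterwards. Repeating it, we reach the maximizer $(\boldsymbol u_1,\ldots,\boldsymbol u_1)$. Hence $F(\boldsymbol x_1\cdots\boldsymbol x_{2m})\le\mu=F(\boldsymbol u_1^{2m})$, and $\boldsymbol u_1$ is one of the $\boldsymbol x_i$. $\square$

The paired case [4, Theorem 4.2], which had to be proved first in the original argument, is now obtained by specializing the tuple. This gives the full chain of [4, Corollary 4.4].

**COROLLARY 3.2.** *For all $m,n\ge1$, we have $\mathbb S_{2+}^{n^{2m}}\subseteq\mathbb M^{n^{2m}}\subseteq\mathbb M_2^{n^{2m}}$.*

The versions with a geometric or arithmetic mean in place of the maximum follow by rescaling, as observed in [4, Lemma 3.1]. We include the argument for completeness.

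**COROLLARY 3.3.** *If $\mathcal F\in\mathbb S_{2+}^{n^{2m}}$ and $\boldsymbol x_1,\ldots,\boldsymbol x_{2m}\in\mathbb R^n$, then*

$$
|F(\boldsymbol x_1\cdots\boldsymbol x_{2m})|\le\prod_{i=1}^{2m}F(\boldsymbol x_i^{2m})^{\frac1{2m}}\le\frac1{2m}\sum_{i=1}^{2m}F(\boldsymbol x_i^{2m}).
$$

*Proof.* Choose numbers $c_i>F(\boldsymbol x_i^{2m})^{1/(2m)}$. Theorem 3.1, applied to $\pm\boldsymbol x_1/c_1,\boldsymbol x_2/c_2,\ldots,\boldsymbol x_{2m}/c_{2m}$, gives $|F(\boldsymbol x_1\cdots\boldsymbol x_{2m})|\le c_1\cdots c_{2m}$. Letting each $c_i$ decrease to its lower bound proves the first inequality. The second is the arithmetic–geometric mean inequality. $\square$

## 4. Proper containments.

The three classes coincide for $m\le2$ [4, Proposition 2.10 and Theorem 5.1]. For $m\ge3$ and $n\ge2$, the outer two are distinguished in [4, Theorem 5.3], on the basis of a sextic example verified by numerical optimization. Conjecture 5.4 of [4] asks for both containments to be proper. We prove this for the first containment, which also gives a proof of [4, Theorem 5.3] without a computer.

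Write $d=2m$, and for $\boldsymbol a\in\mathbb R^d$ let

$$
\delta(\boldsymbol a):=\frac1d\sum_{i=1}^d a_i^d-\prod_{i=1}^d a_i .
$$

By the arithmetic–geometric mean inequality, $\delta(\boldsymbol a)\ge0$, and equality forces $|a_1|=\cdots=|a_d|$.

**LEMMA 4.1.** *For each $m\ge3$ there is an $\varepsilon>0$ such that*

$$
\varepsilon\,\delta(\boldsymbol a-\boldsymbol b)\le\Delta(\boldsymbol a,\boldsymbol b):=\delta(\boldsymbol a)+\delta(\boldsymbol b)+\delta(\boldsymbol a+\boldsymbol b)\quad\forall\,\boldsymbol a,\boldsymbol b\in\mathbb R^d.
$$

*Proof.* By homogeneity and compactness of the unit sphere, it is enough to find a suitable $\varepsilon$ in a neighborhood of each nonzero point $(\boldsymbol a,\boldsymbol b)$. Where $\Delta>0$, this follows from continuity.

Suppose that $\Delta(\boldsymbol a,\boldsymbol b)=0$. Then $a_i^2$, $b_i^2$, and $(a_i+b_i)^2$ do not depend on $i$, and so neither does $a_ib_i$. Hence $(a_i,b_i)=\sigma_i(\alpha,\beta)$ for some signs $\sigma_i=\pm1$ and some $(\alpha,\beta)\ne(0,0)$. From

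$$
0=\delta(\boldsymbol a)+\delta(\boldsymbol b)=(\alpha^d+\beta^d)\Big(1-\prod_{i=1}^d\sigma_i\Big)
$$

we get $\prod_i\sigma_i=1$. Multiplying the coordinates by these signs therefore preserves $\delta$, and we may assume that the point is $(\alpha\boldsymbol 1,\beta\boldsymbol 1)$, where $\boldsymbol 1=(1,\ldots,1)^{\mathrm T}$.

Write nearby points as $(s\boldsymbol 1+\boldsymbol h,\,t\boldsymbol 1+\boldsymbol k)$ with $\boldsymbol h,\boldsymbol k\perp\boldsymbol 1$, and put $\rho=(\|\boldsymbol h\|^2+\|\boldsymbol k\|^2)^{1/2}$. Since $\sum_ih_i=0$ and $\sum_{i<j}h_ih_j=-\|\boldsymbol h\|^2/2$, expansion gives

$$
\delta(s\boldsymbol 1+\boldsymbol h)=m\,s^{d-2}\|\boldsymbol h\|^2+O(\|\boldsymbol h\|^3),
$$

uniformly for bounded $s$. Thus $\delta((s-t)\boldsymbol 1+\boldsymbol h-\boldsymbol k)=O(\rho^2)$, while

$$
\Delta=m\left(s^{d-2}\|\boldsymbol h\|^2+t^{d-2}\|\boldsymbol k\|^2+(s+t)^{d-2}\|\boldsymbol h+\boldsymbol k\|^2\right)+O(\rho^3).
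$$

The exponent $d-2$ is even, and at least two of $\alpha,\beta,\alpha+\beta$ are nonzero. Moreover, the sum of any two of $\|\boldsymbol h\|^2,\|\boldsymbol k\|^2,\|\boldsymbol h+\boldsymbol k\|^2$ is positive definite in $(\boldsymbol h,\boldsymbol k)$. Hence $\Delta\ge c\rho^2$ in a neighborhood of the point for some $c>0$, which gives the required local bound. $\square$

**THEOREM 4.2.** *If $m\ge3$ and $n\ge2$, then $\mathbb S_{2+}^{n^{2m}}\subsetneq\mathbb M^{n^{2m}}$.*

*Proof.* The containment is Theorem 3.1. To see that it is proper, take $\varepsilon$ from Lemma 4.1. Let $a_i$ and $b_i$ be the first two coordinates of $\boldsymbol x_i$, and define a symmetric multilinear form by

$$
F(\boldsymbol x_1,\ldots,\boldsymbol x_d)=\prod_{i=1}^d a_i+\prod_{i=1}^d b_i+\prod_{i=1}^d(a_i+b_i)-\varepsilon\prod_{i=1}^d(a_i-b_i).
$$

Then

$$
\frac1d\sum_{i=1}^dF(\boldsymbol x_i^d)-F(\boldsymbol x_1\cdots\boldsymbol x_d)=\Delta(\boldsymbol a,\boldsymbol b)-\varepsilon\,\delta(\boldsymbol a-\boldsymbol b)\ge0,
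$$

so (1.2) holds and $\mathcal F$ is M-quasiconvex. On the other hand,

$$
F\big(\boldsymbol e_1^2\boldsymbol e_2^2(\boldsymbol e_1-\boldsymbol e_2)^{2m-4}\big)=-4^{m-2}\varepsilon<0,
$$

because for $m\ge3$ each of the first three products has a zero factor. Thus (1.1) fails. $\square$

## 5. Application to polynomial optimization.

The use made of Theorem 3.1 in [4, section 6] is that the multilinear and multiquadratic relaxations of a homogeneous maximization problem are exact.

**COROLLARY 5.1.** *If $\mathcal F\in\mathbb S_{2+}^{n^{2m}}$ and $S\subseteq\mathbb R^n$ is nonempty, then*

$$
\sup_{\boldsymbol x\in S}F(\boldsymbol x^{2m})=\sup_{\boldsymbol x_1,\ldots,\boldsymbol x_m\in S}F(\boldsymbol x_1^2\cdots\boldsymbol x_m^2)=\sup_{\boldsymbol x_1,\ldots,\boldsymbol x_{2m}\in S}F(\boldsymbol x_1\cdots\boldsymbol x_{2m}).
$$

*If a tuple attains the last supremum, then each of its entries attains the first.*

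*Proof.* Each supremum is at most the next one, and Theorem 3.1 bounds the last by the first. If a tuple attains the last supremum, it is in particular a maximizer among the tuples formed from its own entries. The proof of Theorem 3.1 then shows that its first entry attains the first supremum. By symmetry, any entry may be placed first. $\square$

## 6. Concluding remarks.

The proof of Theorem 3.1 uses positivity only in (3.1), through an identity for squares. The restriction to squares matters. Theorem 8.3 of [4], stated there without proof, proposes an extension to $t$th powers. For $t=4$ and order eight, it asserts that if $F(\boldsymbol u^4\boldsymbol v^4)\ge0$ for all $\boldsymbol u,\boldsymbol v$, then $F(\boldsymbol u^4\boldsymbol v^4)\le\max\{F(\boldsymbol u^8),F(\boldsymbol v^8)\}$. The next example shows that this assertion is false.

*Example 6.1.* Define $\mathcal F\in\mathbb S^{2^8}$ by

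$$
F(\boldsymbol e_1^8)=F(\boldsymbol e_2^8)=71,\qquad F(\boldsymbol e_1^4\boldsymbol e_2^4)=1,\qquad F(\boldsymbol e_1^6\boldsymbol e_2^2)=-1,
$$

with $F=0$ on all other monomials. For $\boldsymbol u=(1,r)^{\mathrm T}$ and $\boldsymbol v=(1,s)^{\mathrm T}$, put $p=rs$ and $w=r^2+8rs+s^2$. The coefficients of $\boldsymbol e_1^4\boldsymbol e_2^4$ and $\boldsymbol e_1^6\boldsymbol e_2^2$ in $\boldsymbol u^4\boldsymbol v^4$ are $w^2-30p^2$ and $6w-32p$, respectively. Therefore

$$
F(\boldsymbol u^4\boldsymbol v^4)=(w-3)^2+71(1+p^4)-30p^2+32p-9 .
$$

This is nonnegative, since each of $p^2$, $|p|$, and $1$ is at most $1+p^4$. By homogeneity and continuity, $F(\boldsymbol u^4\boldsymbol v^4)\ge0$ for all $\boldsymbol u,\boldsymbol v\in\mathbb R^2$. However, for $\boldsymbol u=(1,\tfrac12)^{\mathrm T}$ and $\boldsymbol v=(1,-\tfrac12)^{\mathrm T}$ the same formula gives

$$
F(\boldsymbol u^4\boldsymbol v^4)=F(\boldsymbol u^8)+4=F(\boldsymbol v^8)+4 .
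$$

We have not settled the other half of [4, Conjecture 5.4], namely whether $\mathbb M^{n^{2m}}\subsetneq\mathbb M_2^{n^{2m}}$ for all $m\ge3$ and $n\ge2$.
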